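\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem,fullpage}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ddb}{i\partial\overline{\partial}}
\newcommand{\Ci}{C_{\mathrm{init}}}

\title{A short proof of the Dolbeault Hessian bound on K\"ahler landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{53B35, 53B12, 68T07}
\keywords{complex neural network, K\"ahler information metric, Dolbeault Hessian, large width}

\begin{document}

\begin{abstract}
We give a short proof of Gracyk's theorem that the Dolbeault Hessian of a complex network of width $m$ has spectral norm $\mathcal{O}(1/\sqrt m)$ on a geodesic ball about initialization. We restrict the network to a line in parameter space and follow one number through the layers. This treats the center and the rest of the ball together, and it removes the original hypotheses on third derivatives, nuclear norms and a parabolic operator. The theorem was also phrased for a general function satisfying those hypotheses. We prove that form in a few lines, with the initialization bound imposed where the original proof applies it. An example shows that the general form is false if the bound is imposed only at the center.
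\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We consider a network $f$ with complex weights whose parameter space carries a K\"ahler information metric. The convexity and smoothness guarantees of \citet{G} in this setting rest on Theorem 2 of that paper, the estimate
\begin{align}\label{eqn:main}
\sup_{\theta\in\cS}\|\ddb f\|_2=\mathcal{O}\left(\frac1{\sqrt m}\right),
\end{align}
where $m$ is the width and $\cS$ is a geodesic ball about the initial parameter $\theta_0$.

The original route has two stages. The Hessian is first bounded at $\theta_0$ by a forward pass, a backward pass, a perturbation of each, and a sum over pairs of layers. The bound is then spread over $\cS$ using a Monge--Amp\`ere volume ratio, Jacobi's formula, an estimate of the Christoffel symbols and a parabolic maximum principle. The second stage requires several analytic hypotheses on $f$.

Our proof has one stage. All that matters about $\theta_0$ is the size of its weights, and every point of $\cS$ has weights of the same order. At such a point a single induction bounds the second derivative of $f$ along each real line. The Dolbeault Hessian is a combination of two such derivatives. This gives Theorem 1, which is \eqref{eqn:main} for the network with an explicit constant and without the analytic hypotheses.

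The wording of \citep[Theorem 2]{G} also allows $f$ to be any function satisfying those hypotheses together with a bound at initialization. This needs care, because $\theta_0$ denotes there both the center of $\cS$ and, in the maximum principle, an arbitrary starting point. Our Theorem 2 proves the general statement in the second sense, which is the one the original proof uses. In the first sense the general statement is false (Proposition 1). The proofs of Theorems 1 and 2 are independent, and neither uses a result of \citep{G}.

\section{Related work}

\textbf{Connections to Hessian bounds for wide networks.} For real networks the rate $1/\sqrt m$ is due, up to logarithms, to \citet{LZB}. The closest real counterpart of \eqref{eqn:main} is \citep[Theorem 4.1]{BCZB}, which has an output vector of unit norm and holds on balls defined by layerwise spectral norms. We take from it the idea of working on such a set. Both proofs split the Hessian into blocks and combine norms of third-order tensors with bounds on backpropagated gradients. Forward and backward estimates also underlie the recent bounds of \citet{Zhou}. We need no blocks, tensor norms or backward pass. The real results give information that \eqref{eqn:main} does not ask for: the first allows an output vector of norm about $\sqrt m$, and the second can give constants polynomial in the depth.

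\textbf{Connections to forward propagation of derivatives.} Carrying a directional derivative through a network is a standard device \citep{P}. \citet[Section 4.2]{RH} estimate smoothness constants by a forward pass, and \citet[Lemmas 4.1 and 4.2]{DD} propagate first and second derivatives under a perturbation of the weights. Related estimates appear in \citep{Large,Wong}. Our Lemma 1 is an argument of this kind. Its economy comes from weighting the value and the two derivatives so that their three recursions become one.

\textbf{Connections to complex geometry.} The metric, the volume ratio $\Psi$, and the use of the maximum principle on the test function in Theorem 2 are from \citet{G}. We replace the gradient estimate for $\Psi$ in that work by the inequality $\log s\le s-1$.

\section{Neural network setup}\label{sec:network}

We use the architecture of \citep{G}. Fix a depth $L$ and an input $z\in\C^d$ with $d\le m$, and set
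\begin{align}\label{eqn:network}
\alpha^{(0)}=z,\qquad
\alpha^{(l)}=\phi\left(\frac{W^{(l)}\alpha^{(l-1)}}{\sqrt m}\right)\in\C^m\quad(1\le l\le L),\qquad
f(\theta;z)=\frac{\operatorname{Re}\big(v^\dagger\alpha^{(L)}\big)}{\sqrt m}.
\end{align}
The activation $\phi:\C\to\C$ acts on each coordinate. It is $C^2$ as a map of $\mathbb{R}^2$ and need not be holomorphic. The parameter is $\theta=(W^{(1)},\dots,W^{(L)},v)\in\C^K$. We write $|\cdot|$ for the Euclidean norm of a vector or a parameter, $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_1$ for the nuclear norm, and $D$ for the real derivative.

\section{Geometric setup}

Let $(M,\omega)$ be a K\"ahler manifold with metric $h$. For the network, $M$ is an open subset of $\C^K$, and the metric of interest is the Wirtinger Hessian of the ridge-regularized cross-entropy. We will not need its formula. Lengths are measured by $\|X\|_h^2=h_{j\overline k}X^j\overline{X^k}$, and
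\begin{align}
\cS=\{\theta\in M: d_\omega(\theta_0,\theta)\le R\}
\end{align}
is a compact geodesic ball of fixed radius. Let $\cH$ be the $h$-self-adjoint endomorphism of $T^{1,0}M$ that represents $\ddb f$. The norm in \eqref{eqn:main} is
\begin{align}\label{eqn:norm}
\|\ddb f\|_2=\|\cH\|_2=\sup_{X\ne0}\frac{\big|\partial_j\partial_{\overline k}f\,X^j\overline{X^k}\big|}{\|X\|_h^2}.
\end{align}

\section{Theoretical results}

For the network we assume the following, with constants $B\ge1$ and $\lambda>0$ independent of $m$.
\begin{enumerate}[label=\Roman*., nosep]
\item $|\phi(0)|\le B$, $|D\phi(w)[a]|\le B|a|$ and $|D^2\phi(w)[a,a]|\le B|a|^2$ for all $w,a\in\C$.
\item $|z|\le B\sqrt m$.
\item At $\theta_0$ we have $|v|\le B$ and $\|W^{(l)}\|_2\le B\sqrt m$ for every $l$.
\item $h\succeq\lambda I$ on $M$.
\end{enumerate}

Assumption I says that the first and second Wirtinger derivatives of $\phi$ are bounded. Together with II, it is part of the setting of \citep[Theorem 3]{G}, which supplies the initialization bound in that paper. The Gaussian weights used there satisfy III with high probability (Corollary 1). Assumption IV is the condition $\|h^{-1}\|_2=\mathcal{O}(1)$, which the proof of \citep[Theorem 2]{G} uses and attributes to regularization. That paper also considers $\lambda$ decreasing with $K$. The inequality in Theorem 1 holds for every $\lambda>0$, but gives the rate \eqref{eqn:main} only for $\lambda$ bounded below. Theorem 2 needs no lower bound on $h$.

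\subsection{Second derivative results}\mbox{}

\textbf{Theorem 1 (networks).} \textit{Let $f$ be the network \eqref{eqn:network}, assume I--IV, and put $b=B+R/\sqrt\lambda$. Then
\begin{align}\label{eqn:thm1}
\sup_{\theta\in\cS}\|\ddb f\|_2\le\frac{(2b)^{4L+3}}{2\lambda\sqrt m}.
\end{align}}

In particular, the positivity of $\omega+\ddb f$ on $\cS$, which is assumed in \citep{G}, follows for large $m$. \textit{Sketch of proof.} By IV, the bounds in III persist on $\cS$ with $b$ in place of $B$. We then apply the next lemma in the directions $X$ and $iX$. The full proofs are in Appendices \ref{app:dolbeault} and \ref{app:line}.

\textbf{Lemma 1.} \textit{Assume I and II, and let $b\ge B$. At any $\theta$ with $|v|\le b$ and $\|W^{(l)}\|_2\le b\sqrt m$ for every $l$,
\begin{align}
\big|D^2f(\theta)[X,X]\big|\le\frac{(2b)^{4L+3}}{\sqrt m}\,|X|^2\qquad\text{for all }X\in\C^K.
\end{align}}

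We turn to general functions, for which I--IV are not assumed. Let $\vartheta:\cS\times[0,T]\to\cS$ be continuous and onto, with $T>0$. In \citep{G}, $\vartheta(x,t)$ is the parameter $\theta_t$ on the path started at $x$. The parabolic boundary is $P=(\cS\times\{0\})\cup(\partial\cS\times[0,T])$, and $\Delta$ is the Laplacian in $x$ of any K\"ahler metric.

\textbf{Theorem 2 (general functions).} \textit{Let $f:M\to\mathbb{R}$ be smooth, with $\omega+\ddb f>0$ and $\|\cH\|_2=\lambda_{\max}(\cH)>0$ on $\cS$. For a constant $\xi\ge0$, put
\begin{align}
\Psi=\log\det(I+\cH),\qquad u(x,t)=\big(\log\lambda_{\max}(\cH)-\Psi\big)(\vartheta(x,t))-\xi t.
\end{align}
Suppose that
\begin{enumerate}[label=\textup{(\alph*)}, nosep]
\item $(\partial_t-\Delta)u\le0$, classically or in the viscosity sense;
\item either $\|\cH\|_1\le\Lambda$ on $\cS$, or $\|\nabla_X\cH\|_1\le\Lambda$ for all real unit tangent vectors $X$ on $\cS$;
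\item $\|\cH(\theta_*)\|_2\le\Ci/\sqrt m$, where $\theta_*$ is the image under $\vartheta$ of some maximizer of $u$ on $P$.
\end{enumerate}
Then, for $m\ge4\Ci^2$,
\begin{align}
\sup_{\theta\in\cS}\|\ddb f\|_2\le\frac{\Ci}{\sqrt m}\exp\big(\xi T+4\Lambda\max\{1,R\}\big).
\end{align}}

We compare these hypotheses with those of \citep[Theorem 2]{G}. The positivity conditions and (a) are assumed there. That theorem also assumes that $\|\cH\|_2$ and $\|\partial^3f\|_2$ are $\mathcal{O}(1)$, and that $\|\cdot\|_1\le C\|\cdot\|_2$, without naming the matrices. Applied to $\cH$, this gives the first case of (b). Applied to $\nabla\cH$, as in the original proof, it gives the second, since that proof takes $\omega$ flat and $\nabla\cH$ then consists of third derivatives. The Gaussian model and the comparison between the $(2,0)$ and $(1,1)$ Hessians are not needed.

Condition (c) is the initialization bound. The proof of \citep[Lemma 2]{G} ends with a supremum of $\|\cH(\theta_0)\|_2$ over starting points $\theta_0\in\cS$, and the initialization bound is applied to this supremum. We require it at only one point of $\cS$. That point cannot be replaced by the center.

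\textbf{Proposition 1.} \textit{For every $m$ and $K$ there is a function $f$ on the flat unit ball $\cS\subset\C^K$ such that $\|\cH(0)\|_2=1/\sqrt m$ and $\sup_\cS\|\cH\|_2>1$, while all the other hypotheses of \citep[Theorem 2]{G} hold with absolute constants.}

Information at the center therefore suffices only with more structure on $f$, such as the architecture used in Theorem 1.

\subsection{Initialization results}\mbox{}

\textbf{Corollary 1.} \textit{Assume I, II and IV with $B\ge5$. At $\theta_0$, let the entries of the $W^{(l)}$ be independent $\mathcal{CN}(0,1)$ variables, and let $|v|=1$. Then \eqref{eqn:thm1} holds with probability at least $1-4Le^{-m/2}$.}

The case $R=0$, $h=I$ is \citep[Theorem 3]{G}, which thus needs no separate argument.

\section{Conclusions}

The Dolbeault Hessian of the network is small because the last hidden layer has bounded first and second derivatives along every unit direction, and the output is divided by $\sqrt m$. The geometry enters only through a lower bound on the metric. For a general function, the bound follows from the maximum principle and one trace inequality, provided that the Hessian is small where the test function is largest on the parabolic boundary. Our constant for networks is exponential in the depth, which is fixed here as it is in \citep{G}.

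\appendix

\section{Second derivative results}

\subsection{Dolbeault Hessian bounds}\label{app:dolbeault}\mbox{}

\textit{Proof of Theorem 1.} Let $\theta\in\cS$. By IV, the Euclidean length of a curve is at most $1/\sqrt\lambda$ times its $h$-length, so $|\theta-\theta_0|\le R/\sqrt\lambda$. The spectral norm of a matrix is at most its Euclidean norm. Hence III gives $|v|\le b$ and $\|W^{(l)}\|_2\le b\sqrt m$ at $\theta$.

For a complex variable $\zeta$, the operator $\partial_\zeta\partial_{\overline\zeta}$ is a quarter of the Euclidean Laplacian. Applying it to $f(\theta+\zeta X)$ at $\zeta=0$ gives
\begin{align}
\partial_j\partial_{\overline k}f\,X^j\overline{X^k}=\tfrac14\big(D^2f[X,X]+D^2f[iX,iX]\big).
\end{align}
By Lemma 1 the right side has absolute value at most $(2b)^{4L+3}|X|^2/(2\sqrt m)$. Since $|X|^2\le\|X\|_h^2/\lambda$, the theorem follows from \eqref{eqn:norm}. \hfill$\square$

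\subsection{The bound along a line}\label{app:line}\mbox{}

\textit{Proof of Lemma 1.} We may assume $|X|=1$. Evaluate the network at $\theta+tX$ for real $t$, so that each layer becomes a curve. Primes denote derivatives in $t$, and all norms are taken at $t=0$. Define the size of a curve $x$ by
\begin{align}
N(x)=\max\left\{1,\ \frac{|x|}{\sqrt m},\ |x'|,\ |x''|^{1/2}\right\}.
\end{align}
We claim that each of the two operations in a layer multiplies the size by at most $2b$. Write $N=N(x)$.

The matrix $A=W^{(l)}/\sqrt m$ satisfies $\|A\|_2\le b$, $\|A'\|_2\le1/\sqrt m$ and $A''=0$. The product rule gives
\begin{align}
|Ax|\le bN\sqrt m,\qquad |(Ax)'|\le N+bN,\qquad |(Ax)''|\le2N+bN^2.
\end{align}
For a curve $x$ in $\C^m$, the chain rule gives $\phi(x_j)''=D\phi(x_j)[x_j'']+D^2\phi(x_j)[x_j',x_j']$. Using I and $(\sum_j|x_j'|^4)^{1/2}\le|x'|^2$, we get
\begin{align}
|\phi(x)|\le(b+bN)\sqrt m,\qquad |\phi(x)'|\le bN,\qquad |\phi(x)''|\le2bN^2.
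\end{align}
Since $b,N\ge1$, the three bounds in each display are at most $2bN\sqrt m$, $2bN$ and $(2bN)^2$ respectively. This proves the claim.

The input is a constant curve of size at most $b$, so $N(\alpha^{(L)})\le n:=b(2b)^{2L}$. Finally, $|v|\le b$, $|v'|\le1$ and $v''=0$, and therefore
\begin{align}
\sqrt m\,|f''|\le2|v'|\,|(\alpha^{(L)})'|+|v|\,|(\alpha^{(L)})''|\le2n+bn^2\le3bn^2\le(2b)^{4L+3}.
\end{align}
\hfill$\square$

\subsection{Spectral estimate for general functions}\mbox{}

\textit{Proof of Theorem 2.} For $\delta>0$, the function $u-\delta/(T-t)$ attains a maximum on $\cS\times[0,T)$. At a maximum outside $P$ we would have $(\partial_t-\Delta)u\ge\delta/(T-t)^2>0$, contrary to (a). (In the viscosity sense, use $\delta/(T-t)$ as the test function.) Letting $\delta\to0$ and using continuity gives $u\le\max_Pu$ on $\cS\times[0,T]$. Since $\vartheta$ is onto, exponentiating and using (c) gives
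\begin{align}\label{eqn:mp}
\|\cH(\theta)\|_2\le\frac{\Ci}{\sqrt m}\exp\big(\xi T+\Psi(\theta)-\Psi(\theta_*)\big)\qquad\text{for all }\theta\in\cS.
\end{align}

Join $\theta_*$ to $\theta$ through the center by a path in $\cS$ of length at most $2R$. Identify the tangent spaces along it by parallel transport, which is unitary. Write $\cH=\cH(\theta)$ and $\cH_*=\cH(\theta_*)$. Both $I+\cH$ and $I+\cH_*$ are positive definite, so $(I+\cH_*)^{-1}(I+\cH)$ has positive eigenvalues. Apply $\log s\le s-1$ to each of them. Since $\|\cH_*\|_2\le\frac12$,
\begin{align}
\Psi(\theta)-\Psi(\theta_*)\le\operatorname{Tr}\big((I+\cH_*)^{-1}(\cH-\cH_*)\big)\le2\|\cH-\cH_*\|_1.
\end{align}
In the first case of (b), $\|\cH-\cH_*\|_1\le2\Lambda$ by the triangle inequality. In the second, $\|\cH-\cH_*\|_1\le2R\Lambda$ by integration along the path. Substituting in \eqref{eqn:mp} proves the theorem. \hfill$\square$

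\subsection{Failure of the general statement with a bound only at the center}\mbox{}

\textit{Proof of Proposition 1.} Let $M=\{|\theta|^2<3/2\}\subset\C^K$ with $h=I$. Write $w$ for the first coordinate of $\theta$, put $\varepsilon=1/\sqrt m$, and take
\begin{align}
f=\varepsilon|w|^2+\tfrac14|w|^4,\qquad\text{so that}\qquad\cH=\operatorname{diag}(\varepsilon+|w|^2,0,\dots,0).
\end{align}
Then $\|\cH(0)\|_2=\varepsilon$ and $\sup_\cS\|\cH\|_2=1+\varepsilon$.

The flat metric is the regularized information metric of a Gaussian model that has $f$ as an output. Indeed, take two equally likely inputs with outputs $f$ and $\sqrt{9-f^2}$, and centered Gaussian labels. The cross-entropy is then constant in $\theta$. Adding the ridge term $|\theta|^2$ gives $h=I$ and the natural gradient flow $\vartheta(x,t)=e^{-t}x$.

The ball $\cS$ is convex, $\omega+\ddb f>0$, and $-\lambda_{\min}(\cH)\le0<\lambda_{\max}(\cH)$. The second and third derivatives of $f$ are bounded uniformly in $m$. The matrix $\cH$ and its derivatives have rank at most one, so their nuclear and spectral norms agree. The $(2,0)$ Hessian has norm $|w|^2/2\le\|\cH\|_2$.

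It remains to check the parabolic inequality. Let $x_1$ be the first coordinate of $x$ and put $r=e^{-2t}|x_1|^2$. Then
\begin{align}
u+\xi t=\log(\varepsilon+r)-\log(1+\varepsilon+r),\qquad
\partial_{x_1}\partial_{\overline{x}_1}\log(a+r)=\frac{ae^{-2t}}{(a+r)^2}\quad(a>0).
\end{align}
The first expression increases with $r$, so $\partial_tu\le-\xi$. The second is positive for $a=\varepsilon$ and at most $1$ for $a=1+\varepsilon$. Hence $\Delta u\ge-1$ for the Dolbeault Laplacian of either $\omega$ or $\omega+\ddb f$, and (a) holds with $\xi=1$. \hfill$\square$

\section{Initialization results}

\textit{Proof of Corollary 1.} If $G$ is a $p\times q$ matrix of independent real standard Gaussians and $s\ge0$, then $\|G\|_2\le\sqrt p+\sqrt q+s$ with probability at least $1-2e^{-s^2/2}$ \citep[Corollary 5.35]{V}. Each initial weight matrix has the form $(G_1+iG_2)/\sqrt2$ for two such matrices with $p,q\le m$. Take $s=\sqrt m$ and a union bound over the $2L$ real matrices. With probability at least $1-4Le^{-m/2}$, every $l$ satisfies $\|W^{(l)}\|_2\le3\sqrt{2m}\le5\sqrt m$. On this event III holds, and Theorem 1 applies. \hfill$\square$

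\end{document}
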